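# Optimism from Noise That Is Drawn Only Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum over a few noise-perturbed models is optimistic when the noise is independent of the data. Practical ensembles lack this independence: their noise is drawn once and then influences which data are collected. For linear models, the guarantees we know for such *persistent* ensembles need a size at least linear in the dimension $d$ or in the number of arms. Ash et al. (2022) conjectured that their guarantee for small persistent ensembles extends from multi-armed to linear bandits. We show that it fails at every size polynomially below $\sqrt d$. With constant regularization, their algorithm and ensemble sampling then suffer linear regret, even with two actions per round and contexts fixed in advance. We also show that small persistent ensembles do suffice if the members are arranged in a cascade. With $A$ actions and $K$ rounds, $O(\log^3(AK))$ members achieve the minimax regret $\tilde O(\sqrt{dK})$ in every dimension. The construction extends to linear MDPs and, in bandits, to any ensemble that is calibrated on non-adaptive data.

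## 1 Introduction

An agent that explores must know where its model is uncertain. Confidence sets are hard to compute for large models, so deep reinforcement learning (RL) often trains a few randomized models and measures their disagreement (Osband et al., 2016, 2018). Pacchiano et al. (2021) connect this practice to optimism through *noise augmentation*. A suitably perturbed estimate exceeds the truth with constant probability, so the largest of logarithmically many such estimates does so with high probability.

Their analysis draws new noise in every episode. With function approximation, this means retraining every member on a newly perturbed history. Practical ensembles instead keep their noise. The noise then affects the actions, the actions determine the data, and the members are no longer independent samples given the data.

How large such an ensemble must be has been studied since Lu and Van Roy (2017). For linear bandits the known answers are of order $d\log K$, or $A\log K$ for a fixed set of $A$ arms. Ash et al. (2022) prove that $O(\log K)$ persistent members suffice in multi-armed bandits. They conjecture an extension to linear bandits "for reasonable ensemble sizes".

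We settle whether a polylogarithmic number of persistent members can suffice. The answer depends on how the members share data.

**Shared ensembles erase their own optimism.** Suppose every member is trained on all the data. We construct a fixed sequence of action pairs on which the algorithm's own choices drive the bonus of a good action to nearly zero. The action is then abandoned forever. This happens unless the ensemble has $\tilde\Omega(\sqrt d)$ members, and no polynomial inflation of the noise prevents it.

**Cascaded ensembles need only polylogarithmically many members.** We split the members into ordered groups, and let earlier groups choose the data of later ones. No group influences its own inputs, so noise augmentation stays valid although no noise is redrawn. The ensemble size does not depend on $d$, and the bandit regret is optimal up to logarithms.

We proceed in three steps: 1) Section 2 gives the setting and earlier work; 2) Section 3 states the algorithms and theorems; 3) Section 4 proves the anti-concentration and independence properties behind the cascade. The appendix completes the proofs.

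## 2 Background and Related Work

We consider $K\ge2$ episodes of an MDP with state space $\mathcal S$, a set $\mathcal A$ of $A\ge2$ actions, horizon $H$, transitions $P_h$ and mean rewards $r_h\in[0,1]$. Reward noise is 1-sub-Gaussian. The initial states $s^1,\dots,s^K$ are arbitrary but fixed before play. The case $H=1$ is a contextual bandit with oblivious contexts. If $\pi^k$ is the policy executed in episode $k$, the regret is
$$R(K)=\sum_{k=1}^K V^*(s^k)-V^{\pi^k}(s^k).$$
We write $P_hf(s,a)=\mathbb E[f(s_{h+1})\mid s_h=s,a_h=a]$. All functions are measurable, and $C$ denotes an absolute constant.

**Assumption 1** (Linear MDP; Jin et al., 2020). We know a map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$ and a number $B\ge1$. For every $h$ and every $f:\mathcal S\to[0,1]$, each of $r_h$ and $P_hf$ has the form $\langle\phi,\theta\rangle$ with $\|\theta\|\le B$.

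Let $\gamma\ge1$ be an upper bound on $\ln\det(I+B^2\sum_{i\le K}x_ix_i^\top)$ over all sequences of feature vectors. We can take $\gamma=O(d\ln(BK))$.

Given inputs $x_i$, targets $y_i$ and a regularizer $\lambda$, a *persistent ensemble* of $M$ members is defined by
$$\Sigma=\lambda I+\sum_i x_ix_i^\top,\qquad \hat\theta=\Sigma^{-1}\sum_i y_ix_i,\qquad w^m=\Sigma^{-1}\Big(\sqrt\lambda\,g^m+\sum_i\xi_i^mx_i\Big).\tag{1}$$
The anchors $g^m\sim\mathcal N(0,I_d)$ are drawn at the start. The labels $\xi_i^m\sim\mathcal N(0,1)$ are drawn when $x_i$ arrives. All are independent and none is redrawn. At noise scale $\beta$, member $m$ is $\hat\theta+\beta w^m$, the ridge fit to the targets $y_i+\beta\xi_i^m$ with a random center.

*Table 1: Ensembles in linear bandits. $\tilde O$ hides logarithms, including $\log A$. Starred results allow infinite action sets.*

| Algorithm | Persistent? | Members | Regret |
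|---|---|---|---|
| Re-randomized ACB (Ash et al., 2022) | No | $O(\log K)$ | $\tilde O(d\sqrt K)$ |
| Janz et al. (2024)* | Yes | $O(d\log K)$ | $\tilde O(d^{5/2}\sqrt K)$ |
| Lee and Oh (2024), fixed arms | Yes | $O(A\log K)$ | $\tilde O(d^{3/2}\sqrt K)$ |
| Akhavan et al. (2026)* | Yes | $O(d\log K)$ | $\tilde O(d^{3/2}\sqrt K)$ |
| Shared ensembles (Theorem 1) | Yes | $d^{1/2-\epsilon}$ | $\Omega(K)$ |
| Cascade (Theorem 2) | Yes | $O(\log^3(AK))$ | $\tilde O(\sqrt{dK})$ |

Hwang and Oh (2026) also study smaller ensembles, including for oblivious finite action sets. Ishfaq et al. (2021) maximize over freshly perturbed regressions in linear MDPs. Cassel and Rosenberg (2026) obtain optimism from ensemble quantiles in tabular MDPs. To our knowledge, no earlier result combines persistent noise, general linear features, changing action sets and polylogarithmic size.

Our proofs use several earlier ideas. The lower bound builds on the observation of Hamidi and Bayati (2020) that adaptive choices among many auxiliary coordinates can bias least squares. In their example, inflating the noise repairs Thompson sampling. The levels of the cascade follow SupLinRel and SupLinUCB (Auer, 2002; Chu et al., 2011), with action elimination as in Even-Dar et al. (2006). In SupLinUCB a level selects its data using its own widths, which is the feedback we must avoid. Within each level we therefore adapt the multiplicative design iteration and telescoping argument of Cohen et al. (2019).

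## 3 Algorithms

### 3.1 Shared Ensembles

Let $H=1$ and train all members in (1) on every observed reward. We consider three rules, each of which plays the feature vector $x$ with the largest index:

- **ES** (Lu and Van Roy, 2017): $\langle x,\hat\theta\rangle+\beta\langle x,w^m\rangle$, with $m$ drawn uniformly in each round.
- **Max**, the persistent form of noise augmentation: $\langle x,\hat\theta\rangle+\beta\max_m\langle x,w^m\rangle$.
- **Incremental ACB** (Ash et al., 2022): $\langle x,\hat\theta\rangle+\beta\max_m|\langle x,w^m\rangle|$.

**Theorem 1.** Let $M\ge1$, $\beta,\lambda>0$ and $\Lambda=\max(1,\lambda)$. Suppose that
$$d\ge C\Lambda M^2\ln^2\big((2+\beta)\Lambda M\big)\quad\text{and}\quad K\ge2d.$$
There is a linear bandit with $B=1$, two actions, oblivious contexts and standard Gaussian reward noise on which each of the three rules has $R(K)\ge K/(2\sqrt\Lambda)$ with probability at least $1/400$.

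Take $\lambda=O(1)$, $K=d^3$ and any $\beta\le\mathrm{poly}(K)$. For large $d$, every $M\le d^{1/2-\epsilon}$ then gives linear regret. This refutes the conjecture of Ash et al. for the logarithmic size in their multi-armed result, and for much larger sizes. The proof is in Appendix C.

### 3.2 Cascaded Noise Augmentation

For a confidence level $\delta\in(0,1)$, set
$$L=\lceil\log_2K\rceil,\qquad J=\lceil H\ln A\rceil,\qquad \iota=\lceil H\ln(AK)+\ln(48HLJ/\delta)\rceil,$$
$$M=7\iota,\qquad\sigma=5\sqrt\iota,\qquad\lambda=B^{-2},\qquad\varepsilon=1/K.$$

A *group* is a persistent ensemble (1) with $M$ members and its own list of transitions $(x_i,r_i,s_i')$. For targets $y$, it reports
$$u[y]=\max_m\langle\phi,\hat\theta+\sigma w^m\rangle,\qquad l[y]=\min_m\langle\phi,\hat\theta+\sigma w^m\rangle,\qquad b=\min(1,u-l).$$
The width $b$ does not depend on the targets. We write $[f]$ for the targets $f(s_i')$ and $[r/H+f]$ for $r_i/H+f(s_i')$. When targets change, the members are refitted with the same noise.

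For each level $\ell\le L$, stage $j\le J$ and step $h\le H$ there is a *value group*, reporting $u_{j,h},l_{j,h},b_{j,h}$. For $h<H$ there is also a *guide group*, reporting $u'_{j,h},b'_{j,h}$. We set $u'_{j,H}=b'_{j,H}=0$ and usually suppress $\ell$. Each level has $G=J(2H-1)$ groups.

The current groups define policies as follows. Start with $\mathcal A_{1,h}(s)=\mathcal A$, and let all functions at step $H+1$ be zero. At level $\ell$, let $\pi_{1,h}(\cdot|s)$ be uniform on $\mathcal A_{\ell,h}(s)$. For $j=1,\dots,J$ and $h=H,\dots,1$, define
$$U_{j,h}=\mathrm{clip}_{[\varepsilon,1]}\big(b_{j,h}+u'_{j,h}[W_{j,h+1}]\big),\qquad W_{j,h}(s)=\sum_a\pi_{j,h}(a|s)U_{j,h}(s,a),$$
$$\pi_{j+1,h}(a|s)=\pi_{j,h}(a|s)\,U_{j,h}(s,a)/W_{j,h}(s).\tag{2}$$
Stage $j+1$ thus favors actions that lead to what stage $j$ does not know. Next, for $h=H,\dots,1$, define
$$\overline Q_h=\mathrm{clip}_{[0,1]}\big(\min_ju_{j,h}[r/H+\overline V_{h+1}]+\varepsilon\big),\qquad
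\underline Q_h=\mathrm{clip}_{[0,1]}\big(\max_jl_{j,h}[r/H+\underline V_{h+1}]-\varepsilon\big),\tag{3}$$
where $\overline V_h(s)$ and $\underline V_h(s)$ are the maxima of $\overline Q_h(s,\cdot)$ and $\underline Q_h(s,\cdot)$ over $\mathcal A_{\ell,h}(s)$. The next level receives the nonempty sets
$$\mathcal A_{\ell+1,h}(s)=\{a\in\mathcal A_{\ell,h}(s):\overline Q_h(s,a)\ge\min(\underline V_h(s),\overline V_h(s))\}.\tag{4}$$

> **Algorithm 1: Cascaded noise augmentation.** In each episode:
>
> 1. Draw a level $\ell$ with probability $q_\ell=2^{\ell-1}/(2^L-1)$, and a uniform group of that level. Let $(j,h)$ be its stage and step.
> 2. Execute the policy $\pi_j$ of level $\ell$, as defined by (2)–(4).
> 3. Add the transition at step $h$, with $M$ new noise labels, to that group only.

The functions need to be evaluated only at stored and current states, so the running time is polynomial. For $H=1$ there are no guide groups and the targets never change. Each round then needs one recursive least-squares update of one group.

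**Theorem 2.** Under Assumption 1, Algorithm 1 uses $LGM=O(H^2\iota\log K\log A)$ persistent members, a number independent of $d$. With probability at least $1-\delta$,
$$R(K)\le CH^4\,\iota\sqrt{\gamma KL\ln A}.$$
For linear bandits, $O(\log K\log A\log(AK/\delta))$ members therefore give regret $\tilde O(\sqrt{dK})$.

The bandit bound matches the $\Omega(\sqrt{dK})$ lower bound of Chu et al. (2011) up to logarithms. We have not optimized the dependence on $H$.

### 3.3 Nonlinear Ensembles

In bandits the argument does not require linear models. Let $b^k$ be the width of the group drawn in episode $k$, evaluated at the input it receives, before the update.

**Theorem 3.** Let $H=1$ and drop Assumption 1. Let each group be any procedure that maps a private random seed and its data to functions $l\le u$. Suppose that for every *fixed* list of at most $K$ inputs and every fixed query, $[l,u]$ misses the mean reward with probability at most $p$. Then, with probability at least $1-\delta-LJAKp$,
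$$R(K)\le C\Big(\sum_kb^k+\ln(4/\delta)\Big).$$
Suppose also that on every fixed list of $n$ inputs, the widths evaluated before each insertion have expected sum at most $\Gamma\sqrt n$. Then $\mathbb E\sum_kb^k\le\Gamma\sqrt{LJK}$.

Both hypotheses concern supervised learning on non-adaptive data. The widths may depend on the rewards, as bootstrap widths do.

## 4 Anti-concentration and Optimism

**Fixed inputs.** We first give the regression form of noise augmentation.

**Lemma 1.** Suppose a group's inputs are independent of its noise.

(a) Suppose that, given the inputs and a vector $\theta$ with $\|\theta\|\le2B$, the errors $y_i-\langle x_i,\theta\rangle$ are independent, centered and 2-sub-Gaussian. Then at any fixed feature vector $x$, we have $l[y]\le\langle x,\theta\rangle\le u[y]$ with probability at least $1-4e^{-\iota}$.

(b) For $n\le K$ inputs, with probability at least $1-ne^{-\iota}$, the widths evaluated before each insertion sum to at most $20\iota\sqrt{2\gamma n}$.

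*Proof.* Given the inputs, the variables $\langle x,w^m\rangle$ are independent $\mathcal N(0,v^2)$, where $v=\|x\|_{\Sigma^{-1}}$. Each is at least $v$ with probability above $0.15$. Their maximum is therefore at least $v$, and their minimum at most $-v$, except with probability $2(0.85)^M\le2e^{-\iota}$.

The ridge bias is at most $\sqrt\lambda\|\theta\|v\le2v$. Also $\sum_i(x^\top\Sigma^{-1}x_i)^2\le v^2$, so the errors contribute at most $2\sqrt{2\iota}\,v$ to $|\langle x,\hat\theta-\theta\rangle|$, except with probability $2e^{-\iota}$. Since $2+2\sqrt{2\iota}\le\sigma$, a union bound gives (a).

For (b), note that $\iota\ge5$. Hence $\max_m|\langle x,w^m\rangle|\le2\sqrt\iota\,v$ except with probability $2Me^{-2\iota}\le e^{-\iota}$. Apply this to each $x_i$ just before its insertion. Its width is at most $20\iota\min(1,\|x_i\|_{\Sigma_{i-1}^{-1}})$. Using $\min(1,t)\le2\ln(1+t)$,
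$$\sum_i\min\big(1,\|x_i\|^2_{\Sigma_{i-1}^{-1}}\big)\le2\ln\frac{\det\Sigma_n}{\det\Sigma_0}\le2\gamma.$$
Cauchy–Schwarz completes the proof. ∎

**No feedback.** Condition on the assignment of episodes to groups, which is drawn independently of everything else. Give each group three independent sources of randomness:

- its *noise*, meaning its anchors and labels;
- its *roll-ins*, which drive its episodes up to $(s_h,a_h)$;
- its *outcomes*, which turn $(s_h,a_h)$ into a reward and a next state.

**Lemma 2.** In every episode, a group's inputs depend on neither its noise nor its outcomes. The functions in its targets do not depend on its outcomes.

*Proof.* Induct on $(\ell,j)$ in lexicographic order, for all episodes together. By (2)–(4), the policy $\pi_j$ of level $\ell$ is determined by the sources of lower levels, the sources of guide groups at earlier stages, and the noise and roll-ins of value groups at earlier stages. Outcomes of those value groups do not appear, since these groups enter (2) only through their widths. The inputs of a group at stage $j$ depend only on these policies and its own roll-ins. This gives the first claim.

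The guide group $(j,h)$ uses $W_{j,h+1}$. Beyond the sources that determine $\pi_j$, this involves only groups $(j,h')$ with $h'>h$.

The value group $(j,h)$ uses $\overline V_{h+1}$ and $\underline V_{h+1}$. No policy of level $\ell$ depends on outcomes of that level's value groups. By (3), such outcomes affect these two functions only when they come from steps after $h$. ∎

Lemma 1 therefore applies to every regression in (2) and (3). For its hypothesis on errors, condition on all sources other than the group's outcomes. This fixes the inputs and the target function. Assumption 1 gives a parameter of norm at most $2B$. The errors are independent, and each is at most $(1+\tfrac12)$-sub-Gaussian.

**The regret decomposition.** As in Pacchiano et al. (2021), we treat optimism and estimation error separately. Appendix A bounds the loss of the surviving policies by widths. Appendix B sums those widths.

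## 5 Conclusion and Future Work

A persistent ensemble of polylogarithmic size can explore near-optimally in linear bandits, while the three shared rules above cannot. Our upper bounds use finite action sets and oblivious initial states. For shared ensembles with few actions, the exact threshold between $\sqrt d$ and $d\log K$ remains open, and Theorem 1 weakens when $\lambda$ grows polynomially with $d$. We have not tested the cascade with neural networks.

# Appendix

## A Optimism

### A.1 Safe states

Fix an episode. Call $s$ *valid at step $h$* if, for every action and every regression at step $h$ in (2) and (3), at every level, the reported interval contains the mean of its target. Every state is *safe at step $H+1$*. A state $s$ is *safe at step $h$* if it is valid and, for every action, the next state is unsafe with probability at most $\varepsilon$.

**Lemma 3.** With probability at least $1-\delta/4$, every $s^k$ is safe at step 1 of episode $k$.

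*Proof.* There are at most $3LJ$ regressions per step. By Lemmas 1 and 2, a fixed state is invalid with probability at most $p_0=12LJAe^{-\iota}$. Let $p_h=\sup_s\mathbb P(s\text{ is unsafe at step }h)$. Fubini's theorem and Markov's inequality give
$$p_h\le p_0+(A/\varepsilon)p_{h+1},\qquad p_{H+1}=0.$$
Thus $Kp_1\le KHp_0(AK)^{H-1}=12HLJ(AK)^He^{-\iota}\le\delta/4$. ∎

### A.2 Surviving policies

Fix an episode whose initial state $s_1$ is safe. For a level $\ell$, define
$$\omega_\ell=\sum_{j,h}\mathbb E_{\pi_j}\big[(b_{j,h}+b'_{j,h})(s_h,a_h)\big],$$
with trajectories starting at $s_1$.

**Lemma 4.** Every policy $\pi$ supported on the sets $\mathcal A_{\ell+1,h}$ satisfies
$$V^*(s_1)-V^\pi(s_1)\le22H^2\omega_\ell/J+51H^3\varepsilon.$$

*Proof.* Divide rewards by $H$, so that all values lie in $[0,1]$.

*Step 1: optimism.* At safe states, $\mathcal A_{\ell,h}(s)$ contains every optimal action and $\underline Q_h\le Q_h^*\le\overline Q_h$. We prove this by induction on $\ell$, and backward on $h$ within a level.

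The hypothesis gives $\underline V_{h+1}\le V^*_{h+1}\le\overline V_{h+1}$ at safe states. Unsafe successors change an expectation by at most $\varepsilon$, which the slack in (3) covers. Validity then gives the bounds on $Q_h^*$. An optimal action has $\overline Q_h\ge V_h^*\ge\underline V_h$, so it survives (4).

Let $\Delta_h(s)=\max_{a\in\mathcal A_{\ell,h}(s)}(\overline Q_h-\underline Q_h)_+(s,a)$. Then $\overline V_h-\underline V_h\le\Delta_h$. For safe $s$ and $a\in\mathcal A_{\ell+1,h}(s)$, we have $\overline Q_h(s,a)\ge\underline V_h(s)$, so
$$V_h^*(s)-Q_h^*(s,a)\le\overline V_h(s)-\underline Q_h(s,a)\le2\Delta_h(s).\tag{5}$$

*Step 2: geometric means.* At valid states, (2) implies
$$\min(1,b_{j,h}+P_hW_{j,h+1})\le U_{j,h}\le b_{j,h}+b'_{j,h}+P_hW_{j,h+1}+\varepsilon.\tag{6}$$
The upper bound is trivial if $b'_{j,h}=1$. Unroll it along $\pi_j$, paying another $\varepsilon$ per step for unsafe successors. Put $Z_h=(\prod_jW_{j,h})^{1/J}\in[0,1]$. The AM–GM inequality gives
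$$Z_1(s_1)\le\omega_\ell/J+2H\varepsilon.\tag{7}$$

Fix a safe $s$ and $a\in\mathcal A_{\ell,h}(s)$. Write $b=\min_jb_{j,h}(s,a)$, $z=P_hZ_{h+1}(s,a)$ and $\kappa=A^{1/J}$, so that $\kappa^H\le e$. Telescoping (2) gives
$$1\ge\pi_{J+1,h}(a|s)\ge\frac1A\prod_j\frac{U_{j,h}(s,a)}{W_{j,h}(s)}.$$
By (6), $U_{j,h}(s,a)\ge b+(1-b)P_hW_{j,h+1}(s,a)=\mathbb EX_j$. Here all the $X_j$ equal $1$ with probability $b$, and otherwise $X_j=W_{j,h+1}(s')$ for a common $s'\sim P_h(\cdot|s,a)$. Hölder's inequality yields
$$\kappa Z_h(s)\ge\prod_j(\mathbb EX_j)^{1/J}\ge\mathbb E\prod_jX_j^{1/J}=b+(1-b)z\ge z.\tag{8}$$
Let $E_h$ be the event that $s_1,\dots,s_h$ are safe. Iterating (8) along $\pi$ gives
$$\mathbb E_\pi[Z_h(s_h)\mathbf 1_{E_h}]\le\kappa^{h-1}Z_1(s_1).\tag{9}$$

*Step 3: interval lengths.* We show by backward induction that, at safe states,
$$\Delta_h\le4\kappa^{H-h+1}Z_h+3(H-h+1)\varepsilon.\tag{10}$$
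Both sides vanish at $H+1$. Keep $s,a,b,z$ as above and let $c=4\kappa^{H-h}\ge4$. Using in (3) the value group whose width is $b$,
$$(\overline Q_h-\underline Q_h)(s,a)\le\min(1,2b+2\varepsilon+P_h\Delta_{h+1}(s,a))\le\min(1,2b+cz)+3(H-h+1)\varepsilon.$$
Moreover, $\min(1,2b+cz)\le c(z+b(1-z))$. If $z\ge\frac12$, the right side is at least $1$. Otherwise $cb(1-z)\ge2b$. Now (8) gives (10).

*Step 4.* We have $V^*(s_1)-V^\pi(s_1)=\sum_h\mathbb E_\pi[V_h^*(s_h)-Q_h^*(s_h,a_h)]$ and $\mathbb P_\pi(E_h^c)\le H\varepsilon$. By (5), (9) and (10), the sum is at most $H(8eZ_1(s_1)+7H\varepsilon)$. Substitute (7) and multiply by $H$ to restore the reward scale. ∎

## B Estimation Error

### B.1 Proof of Theorem 2

Let $\mathbb E_k$ condition on everything before episode $k$, and let $R_k\in[0,H]$ be that episode's regret. With $\omega_\ell$ computed in episode $k$, the sampling rule gives
$$\mathbb E_kb^k=\sum_\ell q_\ell\,\omega_\ell/G.$$
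We have $q_1\le2/K$, $q_{\ell+1}=2q_\ell$ and $G\le2JH$. If $s^k$ is safe, Lemma 4 gives
$$\mathbb E_kR_k\le q_1H+\sum_{\ell<L}q_{\ell+1}\Big(\frac{22H^2\omega_\ell}J+\frac{51H^3}K\Big)\le88H^3\,\mathbb E_kb^k+\frac{53H^3}K.\tag{11}$$

For adapted $X_k\in[0,1]$, both $\exp\sum_k(X_k-2\mathbb E_kX_k)$ and $\exp\sum_k(\frac12\mathbb E_kX_k-X_k)$ are supermartingales. This follows from $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$. Apply Markov's inequality to the first with $X_k=R_k/H$ and to the second with $X_k=b^k$. Outside an event of probability $\delta/2$, if all $s^k$ are safe, (11) gives
$$R(K)\le CH^3\Big(\sum_kb^k+\ln(4/\delta)\Big).\tag{12}$$

Let $n_g$ count the episodes assigned to group $g$. By Lemmas 1(b) and 2, except with probability $Ke^{-\iota}\le\delta/4$,
$$\sum_kb^k\le20\iota\sqrt{2\gamma}\sum_g\sqrt{n_g}\le20\iota\sqrt{2\gamma LGK}.$$
Combine this with (12), Lemma 3 and $G\le6H^2\ln A$. ∎

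### B.2 Proof of Theorem 3

Condition on the assignment of rounds to groups. For $H=1$, the policy that feeds group $(\ell,j)$ depends only on lexicographically earlier groups. Its inputs are therefore independent of its own seed and outcomes, so both hypotheses apply conditionally on those inputs.

Safety now means validity, and it fails in some round with probability at most $LJAKp$. Lemma 4 and (12) use nothing else about the groups, which proves the first claim. The second follows from $\sum_g\sqrt{n_g}\le\sqrt{LJK}$. ∎

## C Proof of Theorem 1

### C.1 The instance

Let $C_0=\mathbb E[(1+Y^2)e^Y]\ge3$, where $Y$ is the sum of the absolute values of two independent standard Gaussians. Set
$$\rho=\frac1{2\Lambda},\qquad\mu=\frac{\sqrt\rho}{2M},\qquad t=\frac\mu{2C_0},\qquad\tau=C_1\ln\big((2+\beta)\Lambda M\big).$$
Then $t\mu=1/(16C_0\Lambda M^2)$. Choose the absolute constant $C_1$ large enough that $\tau\ge1$ and
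$$e^\tau\ge96C_0^2(\tau+2)\Lambda M^3,\qquad2^\tau>\beta\sqrt{2\tau C_0}.\tag{13}$$

The instance starts with $I=\lceil\tau\rceil$ phases of $n=\lceil4\tau/(t\mu)\rceil$ rounds each. The hypothesis on $d$ ensures $nI\le d-1$. Let $\mathbf e,z_1,\dots,z_{nI}$ be orthonormal, and take the reward parameter $\theta=\mathbf e/\sqrt\Lambda$.

Put $a_i=2^{-i}\sqrt{2\tau}$. In round $k$ of phase $i$, set $h_k=ta_i/\tau$ and $\eta_k=(1+\rho)h_k/\sqrt\rho\le1$, and offer
$$\sqrt{\rho\lambda}\,(\chi z_k+\eta_k\mathbf e),\qquad\chi\in\{-1,1\}.$$
Both vectors have norm at most one and mean reward in $[0,1]$. In all later rounds, offer $\mathbf e$ and $0$.

Since $4\tau/(t\mu)\le n\le8\tau/(t\mu)$ and $\sum_{i=1}^I4^{-i}\in[\frac14,\frac13]$,
$$v:=\sum_{k\le nI}h_k^2\in[1/C_0,\,1].$$

### C.2 The members along $\mathbf e$

Let $\chi_k$ be the sign chosen in round $k$, and let $g_k^m=\langle g^m,z_k\rangle$. The vector $\sqrt\lambda\,w^m$ minimizes
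$$\|w-g^m\|^2+\sum_k\big(\sqrt\rho\,\langle\chi_kz_k+\eta_k\mathbf e,w\rangle-\xi_k^m\big)^2.$$
Minimizing over the coordinate $z_k$ leaves the term $(\sqrt\rho\,\eta_k\langle\mathbf e,w\rangle-\zeta_k^m)^2/(1+\rho)$, where $\zeta_k^m=\xi_k^m-\sqrt\rho\,\chi_kg_k^m$. Hence, summing over the rounds played so far,
$$\langle\mathbf e,w^m\rangle=\frac{N_m}{\sqrt\lambda D},\qquad N_m=\langle g^m,\mathbf e\rangle+\sum_kh_k\zeta_k^m,\qquad D=1+(1+\rho)\sum_kh_k^2.\tag{14}$$

Before round $k$, the coordinate $z_k$ is untouched. Thus $\langle z_k,\hat\theta\rangle=0$ and $\langle z_k,w^m\rangle=g_k^m/\sqrt\lambda$, where the $g_k^m$ are standard Gaussians independent of the past. The two actions have the same estimated reward. In particular, all $\chi_k$ and $N_m$ are independent of the reward noise.

### C.3 The drift

For ACB, let $\psi(N)=|N|$ and $o_m=\mathrm{sign}(N_m)$. For ES and Max, let $\psi(N)=N$ and $o_m=1$. Put $c_m=\eta_k\psi(N_m)/D$. Almost surely, each rule chooses
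$$\chi_k=o_{m^*}\,\mathrm{sign}(g_k^{m^*}).$$
For ES, $m^*$ is uniform. For the other rules, maximizing jointly over the sign and the member shows that $m^*$ maximizes $|g_k^m|+c_m$.

In all cases $m^*$ is independent of the signs of the $g_k^m$. Conditionally on the past, therefore,
$$\mathbb E[o_m\zeta_k^m]=-\sqrt\rho\,p_m,\qquad p_m=\mathbb E\big[|g_k^m|\mathbf 1\{m^*=m\}\big].$$

We claim that $\sum_mp_m\ge\frac12$ and that the $p_m$ are ordered like the $c_m$. For ES, every $p_m$ equals $\sqrt{2/\pi}/M$. For the other rules, let $m_0$ maximize $c_m$. Then $|g_k^{m^*}|\ge|g_k^{m_0}|$, so $\sum_mp_m\ge\sqrt{2/\pi}$. Also, $m^*=m$ exactly when $|g_k^m|$ exceeds the independent threshold $\max_{i\ne m}(|g_k^i|+c_i)-c_m$. If $c_m\ge c_{m'}$, exchanging the two Gaussians shows that this threshold is stochastically no larger for $m$ than for $m'$. The claim follows.

During phase $i$, let $\Psi_m=\exp(\tau\psi(N_m)/a_i)$ and $\Psi=\sum_m\Psi_m$. One round gives
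$$\Psi_m^{\rm new}\le\Psi_m\,e^{t\,o_m\zeta_k^m}+e^{|\zeta_k^m|}.$$
Use $e^{t\zeta}\le1+t\zeta+t^2\zeta^2e^{|\zeta|}$ and $|\zeta_k^m|\le|\xi_k^m|+|g_k^m|$. Chebyshev's sum inequality gives $\sum_mp_m\Psi_m\ge\Psi/(2M)$. Consequently,
$$\mathbb E[\Psi^{\rm new}\mid\text{past}]\le(1-t\mu+C_0t^2)\Psi+MC_0=(1-t\mu/2)\Psi+MC_0.$$

Suppose phase $i$ starts with $\max_m\psi(N_m)\le a_{i-1}=2a_i$, so that $\Psi\le Me^{2\tau}$. After its $n$ rounds,
$$\mathbb E\Psi\le M+\frac{2MC_0}{t\mu}\le48C_0^2\Lambda M^3.$$
By Markov's inequality, the phase ends with $\max_m\psi(N_m)\le a_i$ except with probability $48C_0^2\Lambda M^3e^{-\tau}$. Initially, $\max_m\psi(N_m)\le a_0$ except with probability $2Me^{-\tau}$. By (13), with probability at least $\frac12$ the last phase ends with
$$\beta\max_m\psi(N_m)\le\beta a_I<C_0^{-1/2}\le\sqrt v.\tag{15}$$

### C.4 The good action is abandoned

Let $\nu_k$ be the reward noise. The calculation in (14), with zero anchor and the rewards as labels, gives
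$$\sqrt\lambda D\,\langle\mathbf e,\hat\theta\rangle=(D-1)\sqrt{\lambda/\Lambda}+\sum_kh_k\nu_k\le\tfrac32\sqrt v+\sum_kh_k\nu_k.$$
The last sum is $\mathcal N(0,v)$ and is independent of (15). With probability above $0.006$ it is at most $-\frac52\sqrt v$, and then the left side is at most $-\sqrt v$.

Both events hold with probability at least $1/400$. On their intersection, (14) and (15) show that the index of $\mathbf e$ is negative, whichever member ES draws. The algorithm plays $0$, which changes no estimator, and so it plays $0$ in every remaining round. There are at least $K/2$ such rounds, each with regret $1/\sqrt\Lambda$. ∎
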